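\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\zb}{\bar z}
\newcommand{\zd}{z^{\dagger}}
\newcommand{\zi}{z^{\infty}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\title{A Strongly Convergent Chambolle-Pock Algorithm in Banach Spaces
with Optimal Residual Rate and Infeasibility Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
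Hohage and Homann extended the Chambolle-Pock algorithm to $2$-convex Banach spaces.
For general convex problems their theorem presupposes a saddle point, bounds the gap of
averaged iterates, and gives convergence of the iterates only in finite dimensions.
We add a correction term that leaves the resolvents, the step sizes and the number of
operator evaluations unchanged. Under the same hypotheses the iterates then converge
strongly in any dimension. If the duality mappings satisfy a mild continuity condition,
as they do in $L^r$ for $1<r\le 2$, the residual of the optimality system at a
non-averaged iterate is $O(1/N)$ uniformly, which is optimal, and $o(1/N)$ for each
fixed problem. Under this condition we also drop the assumption of solvability:
the residuals always converge strongly to the infimal residual.
\end{abstract}

\section{Introduction}

Let $T:X\to Y$ be a bounded linear operator between real reflexive Banach spaces, and let
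$f$ on $X$ and $g$ on $Y$ be proper, convex and lower semicontinuous functions with values
in $(-\infty,\infty]$. We study the pair of problems
\[
\min_{x\in X}\ \big(f(x)+g(Tx)\big)\quad \mathbf{(P)},
\qquad\qquad
\max_{p\in Y^*}\ \big(-f^*(-T^*p)-g^*(p)\big)\quad \mathbf{(D)}.
\]
Such problems have to be solved in the variational regularization of inverse problems.
There the spaces reflect what is known about the solution and the noise. They are typically
infinite dimensional, and often not Hilbert spaces.

Hohage and Homann \cite{HH} carried the primal-dual method of Chambolle and Pock
\cite{CP11} over to this setting by means of the duality mappings $J_X$ and $J_{Y^*}$.
With constant step sizes, and after a shift of the dual index, their method is the following.

\begin{algorithm}[CP-BS]\label{alg:old}
Given $\sigma,\tau>0$ and $(x_0,p_0)\in X\times Y^*$, iterate
\begin{align*}
x_{k+1}&=(\tau\,\partial f+J_X)^{-1}\big(J_Xx_k-\tau T^*p_k\big),\\
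p_{k+1}&=(\sigma\,\partial g^*+J_{Y^*})^{-1}\big(J_{Y^*}p_k+\sigma T(2x_{k+1}-x_k)\big).
\end{align*}
\end{algorithm}

\noindent
Suppose that $X$ and $Y^*$ are smooth and $2$-convex, that $\sigma\tau$ is small enough,
and that a saddle point exists. Then \cite[Theorem~3]{HH} shows that the iterates are
bounded, that the partial gap of their averages is $O(1/N)$ after $N$ steps, and that the
iterates converge if $X$ and $Y$ are finite dimensional.

General Bregman distances and a weaker step size condition were treated by Chambolle and
Pock \cite{CP16} and by Darbon and Langlois \cite[Proposition~3.1]{DL}, with conclusions of
the same three types. Silveti-Falls, Molinari and Fadili \cite{SMF} obtain weak convergence
under further assumptions on the distances, and strong convergence for relatively strongly
convex functions. Ergodic rates for noisy data can be found in \cite{MBR}. A different
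primal-dual method, based on Bregman projections onto outer approximations of the solution
set, was shown to converge strongly by Combettes and Nguyen \cite{CN}, without a rate.

Much more is known in Hilbert spaces. There Halpern's iteration \cite{Halpern} and its
relatives reduce the \emph{residual} of the optimality system at the optimal rate $O(1/N)$
\cite{Lieder,Kim,YKSR,LCYW}, and strong convergence can be combined with the rate $o(1/N)$
\cite{ZZZ}. If there is no solution, the iterates reveal the infimal displacement vector
\cite{Pazy,ADLL,PR}. These results, and their counterparts in normed spaces \cite{LWR,Lee},
concern nonexpansive iteration maps. The map in Algorithm~\ref{alg:old} is in general not
nonexpansive. Optimal bounds on gradients in non-Euclidean norms are available for smooth
minimization \cite{KPODR}, but $\mathbf{(P)}$ is nonsmooth, and $f$ and $g$ are accessible
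only through the two resolvents above. For $X=Y^*=L^r$ with $1<r\le2$, the square
summability of the steps proved in \cite{HH} yields the residual bound $O(N^{-(r-1)/2})$
for the best iterate.

In this paper we add one correction term to CP-BS (Algorithm~\ref{alg:new}) and improve
\cite[Theorem~3]{HH} in three respects.
\begin{itemize}
\item With no additional hypothesis, the iterates converge strongly in any dimension, to the
Bregman projection of the starting point onto the set of saddle points. Boundedness and the
ergodic rate are retained (Theorem~\ref{thm:strong}).
\item If $J_X$ and $J_{Y^*}$ satisfy the logarithmic Dini condition \eqref{H}, the residual
of a non-averaged iterate is $O(1/N)$, with no logarithmic loss, and $o(1/N)$ for each fixed
problem (Theorem~\ref{thm:rate}). The same holds for its partial gap. The order $1/N$ is
optimal (Proposition~\ref{prop:lower}), and \eqref{H} holds in all numerical examples of
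\cite{HH}.
\item Under \eqref{H} a saddle point is not needed. The residuals converge strongly to the
element of least norm in the closure of the set of all residuals, and the rescaled iterates
converge to a certificate of its minimality (Theorem~\ref{thm:infeasible}). The latter
statement holds for the unmodified CP-BS as well.
\end{itemize}
To our knowledge the last two results are new outside Hilbert spaces, as is the combination
of strong convergence with the rate $O(1/N)$ in the first.

Several ideas are borrowed. The interpretation of the Chambolle-Pock algorithm as a proximal
point method is due to He and Yuan \cite{HY}; see \cite{CP16} for Bregman distances. Our
recursion has the form of the dual Halpern method of Yoon, Kim, Suh and Ryu \cite{YKSR},
run in the dual space and with different coefficients. We analyze it as a Bregman version of
recursive regularization \cite{AZ,CL,LOZ}. Strong convergence is enforced by a Halpern anchor
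in the dual space, as in \cite{KT}.

Section~\ref{sec:prelim} fixes the assumptions and collects some tools.
Section~\ref{sec:main} contains the algorithm and the three theorems. In
Section~\ref{sec:examples} we verify \eqref{H} for the usual spaces, discuss an ill-posed
equation, and prove the lower bound.

\section{Preliminaries}\label{sec:prelim}

Duality pairings are written $\ip{\cdot}{\cdot}$, with the arguments in either order.

\paragraph*{Duality mapping and Bregman distance}
On a smooth Banach space $W$ the normalized duality mapping $J_W$ is the G\^ateaux
derivative of $\frac12\|\cdot\|^2$. It is homogeneous, and
$\ip{J_Ww}{w}=\|w\|^2=\|J_Ww\|^2$. The Bregman distance
$\B_W(u,w):=\frac12\|u\|^2-\ip{J_Ww}{u}+\frac12\|w\|^2$ satisfies
\begin{gather}
\tfrac12\big(\|u\|-\|w\|\big)^2\le\B_W(u,w)\le\tfrac12\big(\|u\|+\|w\|\big)^2,
\label{eq:size}\\
\ip{J_Wy-J_Ww}{w-u}=\B_W(u,y)-\B_W(u,w)-\B_W(w,y).\label{eq:three}
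\end{gather}
We denote the modulus of continuity of $J_W$ on the unit ball by
\[
\omega_W(t):=\sup\big\{\|J_Wu-J_Ww\|:\ \|u\|,\|w\|\le1,\ \|u-w\|\le t\big\}\le 2 .
\]
By homogeneity,
\begin{equation}\label{eq:mod}
\|J_Wu-J_Ww\|\le R\,\omega_W\big(\|u-w\|/R\big)\qquad\text{if }\|u\|,\|w\|\le R .
\end{equation}

\paragraph*{Regularity of the spaces}
As in \cite{HH}, we always assume that $X$ and $Y^*$ are reflexive, smooth and $2$-convex.
Thus there are $C_X,C_{Y^*}\in(0,1]$ with
\[
\B_X(x,x')\ge\frac{C_X}{2}\|x-x'\|^2,\qquad
\B_{Y^*}(p,p')\ge\frac{C_{Y^*}}{2}\|p-p'\|^2 .
\]
The step sizes are fixed throughout and satisfy
\begin{equation}\label{eq:step}
\sigma\tau\|T\|^2<C_XC_{Y^*}.
\end{equation}
This is the condition of \cite{DL}. It follows from the condition
$\sqrt{\sigma\tau}\,\|T\|<\min\{C_X,C_{Y^*}\}$ of \cite{HH}. Where it is stated
explicitly, we also assume
\begin{equation}\label{H}\tag{H}
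\int_0^1\big(\omega_X(t)+\omega_{Y^*}(t)\big)\,\log\frac1t\ \frac{dt}{t}<\infty .
\end{equation}

\paragraph*{Residual and gap}
For $z=(x,p)\in Z:=X\times Y^*$ let
\[
Az:=\big(\partial f(x)+T^*p\big)\times\big(\partial g^*(p)-Tx\big)\subset Z^*=X^*\times Y .
\]
We call the elements of $Az$ \emph{residuals} of $z$. The set of saddle points is
$S:=\{z:0\in Az\}$. Put $\Omega:=\dom f\times\dom g^*$ and
$L(x,p):=f(x)+\ip{Tx}{p}-g^*(p)$. For $z'=(x',p')\in Z$ and $z=(x,p)\in\Omega$ define
\[
G(z',z):=L(x',p)-L(x,p').
\]
Then $G(\cdot,z)$ is convex and weakly lower semicontinuous, and $G$ is antisymmetric on
$\Omega\times\Omega$. The definition of the subdifferential gives
\begin{equation}\label{eq:gapres}
G(z',z)\le\ip{a}{z'-z}\quad\text{for }a\in Az',
\qquad
S=\{z':G(z',z)\le0\text{ for all }z\in\Omega\}.
\end{equation}
In particular $S$ is closed and convex. The \emph{partial gap} on $U\subset Z$ is
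$\Gap_U(z'):=\sup_{z\in U\cap\Omega}G(z',z)$. For $U=Z$ this is the duality gap
\[
\Gap(x',p')=f(x')+g(Tx')+f^*(-T^*p')+g^*(p')\ge0 ,
\]
which vanishes exactly on $S$.

\paragraph*{Resolvents}
We equip $Z$ with a norm for which CP-BS becomes a proximal point method.

\begin{lemma}\label{lem:norm}
The formula $\|z\|^2:=\frac1\tau\|x\|^2+\frac1\sigma\|p\|^2-2\ip{Tx}{p}$ defines an
equivalent smooth norm on $Z$ with duality mapping
\begin{equation}\label{eq:J}
J_Zz=\Big(\frac1\tau J_Xx-T^*p,\ \frac1\sigma J_{Y^*}p-Tx\Big).
\end{equation}
There is $C_Z>0$, depending only on $C_X$, $C_{Y^*}$ and $\sigma\tau\|T\|^2$, such that
\begin{equation}\label{eq:CZ}
\B_Z(z,z')\ge\frac{C_Z}{2}\|z-z'\|^2,\qquad
\omega_Z(t)\le\frac{\omega_X(t)+\omega_{Y^*}(t)+t}{2C_Z}.
\end{equation}
The inclusion $(\xi,\upsilon)\in(A+J_Z)(x,p)$ holds if and only if
\begin{equation}\label{eq:res}
x=(\tau\,\partial f+J_X)^{-1}(\tau\xi),\qquad
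p=(\sigma\,\partial g^*+J_{Y^*})^{-1}(\sigma\upsilon+2\sigma Tx).
\end{equation}
\end{lemma}

\begin{proof}
Let $|z|^2:=\|x\|^2/\tau+\|p\|^2/\sigma$, $\Phi(z):=\frac12|z|^2-\ip{Tx}{p}$ and
$\ell:=\sqrt{\sigma\tau}\,\|T\|<1$. By \eqref{eq:step} the smallest eigenvalue $c$ of
$\left(\begin{smallmatrix}C_X&-\ell\\-\ell&C_{Y^*}\end{smallmatrix}\right)$ is positive.
The G\^ateaux derivative of $\Phi$ is given by \eqref{eq:J}, and
\[
\Phi(z)-\Phi(z')-\ip{\Phi'(z')}{z-z'}
=\frac{\B_X(x,x')}{\tau}+\frac{\B_{Y^*}(p,p')}{\sigma}-\ip{T(x-x')}{p-p'}
\ge\frac c2|z-z'|^2 .
\]
Hence $\Phi$ is convex, and $c|z|^2\le2\Phi(z)\le2|z|^2$. Since $\Phi$ is even and
$2$-homogeneous, $\sqrt{2\Phi}$ is a norm. The first inequality in \eqref{eq:CZ} follows
with $C_Z:=c/2$. If $\|z\|,\|z'\|\le1$ and $\|z-z'\|\le t$, then $|z|,|z'|\le c^{-1/2}$ and
$|z-z'|\le c^{-1/2}t$. By \eqref{eq:mod}, the norm of $J_Zz-J_Zz'$ dual to $|\cdot|$ is then
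at most $c^{-1/2}(\omega_X(t)+\omega_{Y^*}(t)+\ell t)$. Passing to the norm dual to
$\|\cdot\|$ costs another factor $c^{-1/2}$. Finally, \eqref{eq:res} follows from
\[
(A+J_Z)(x,p)=\big(\partial f(x)+\tfrac1\tau J_Xx\big)\times
\big(\partial g^*(p)+\tfrac1\sigma J_{Y^*}p-2Tx\big).\qedhere
\]
\end{proof}

From now on $Z$ carries this norm and $Z^*$ the dual norm. We write $J$, $\B$, $\omega$ for
$J_Z$, $\B_Z$, $\omega_Z$. Both $Z$ and $Z^*$ are reflexive, smooth and strictly convex.
The operator $A$ is maximal monotone, being the sum of a subdifferential and a bounded skew
linear operator \cite{Rock1}. We use two consequences, both due to Rockafellar: for $\mu>0$
the operator $(A+\mu J)^{-1}$ is single-valued and defined on all of $Z^*$ \cite{Rock1}, and
the closure of $\ran A$ is convex \cite{Rock2}.

\begin{lemma}\label{lem:basic}
Let $\mu\ge0$, $q\in Z^*$, and let finitely many $\lambda_i\ge0$ and $y_i\in Z$ be given. If
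\[
q\in(A+\mu J)\zeta\qquad\text{and}\qquad q+\sum_i\lambda_i(Jy_i-Jz)\in(A+\mu J)z,
\]
then
\[
\Big(\mu+\sum_i\lambda_i\Big)\B(\zeta,z)+\sum_i\lambda_i\B(z,y_i)
\le\sum_i\lambda_i\B(\zeta,y_i).
\]
\end{lemma}

\begin{proof}
By monotonicity of $A$ we have
$\sum_i\lambda_i\ip{Jy_i-Jz}{z-\zeta}\ge\mu\ip{Jz-J\zeta}{z-\zeta}\ge\mu\B(\zeta,z)$.
Now apply \eqref{eq:three} to the left hand side.
\end{proof}

\section{Algorithm and convergence results}\label{sec:main}

The iteration is divided into sweeps $n=1,2,\dots$ of length $N=2^n$. In sweep $n$ we use
the parameters
\begin{equation}\label{eq:par}
\pi_k:=\exp\Big(-\frac{k}{N-k}\Big),\quad
\mu_k:=1-\frac{\pi_{k+1}}{\pi_k}\quad(0\le k<N),\qquad
\pi_N:=0,\qquad \eta:=\frac{\mu_0}{n+1}.
\end{equation}
They depend neither on the problem nor on the spaces. Subscripts count the steps within a
sweep, and their dependence on $n$ is suppressed. Superscripts count sweeps.

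\begin{algorithm}[damped CP-BS]\label{alg:new}
Choose $z^0\in Z$. In sweep $n$ start from $z_0:=z^{n-1}$ and $m_0:=\eta\,(Jz^0-Jz_0)$.
Writing $z_k=(x_k,p_k)$ and $m_k=(\xi_k,\upsilon_k)$, compute for $k=0,\dots,N-1$
\begin{align*}
x_{k+1}&:=(\tau\,\partial f+J_X)^{-1}\big(J_Xx_k-\tau T^*p_k+\tau\xi_k\big),\\
p_{k+1}&:=(\sigma\,\partial g^*+J_{Y^*})^{-1}
\big(J_{Y^*}p_k+\sigma T(2x_{k+1}-x_k)+\sigma\upsilon_k\big),\\
m_{k+1}&:=m_k-\mu_k\,(Jz_{k+1}-Jz_k).
\end{align*}
The output of the sweep is $z^n=(x^n,p^n):=z_N$ together with $r^n:=m_N$.
\end{algorithm}

Setting all $m_k$ to zero gives back Algorithm~\ref{alg:old}. By \eqref{eq:J} the third line
uses only vectors that are computed anyway, so a step still needs one application of $T$ and
one of $T^*$. The first $n$ sweeps take $2N-2$ steps. Hence after any number $M\ge2$ of steps
the last completed sweep has $N>M/4$, and rates in $N$ are rates in the total work.

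Let us record some properties of \eqref{eq:par}. With $s_k:=N/(N-k)$ we have
$\pi_k=\e^{1-s_k}$ for $k<N$, and $\mu_k=1-\exp\big(-\frac{N}{(N-k)(N-k-1)}\big)$ for
$k\le N-2$. Since $t/(1+t)\le1-\e^{-t}\le t$, it follows that
\begin{equation}\label{eq:mu}
\frac1N\le\mu_0\le\frac1{N-1},\qquad
\eta<\mu_0<\dots<\mu_{N-1}=1,\qquad
\mu_k\le\frac{2s_k^2}{N}.
\end{equation}
Put $z_{-1}:=z^0$, $w_{-1}:=\mu_{-1}:=\eta$ and $w_j:=\mu_j-\mu_{j-1}>0$ for $0\le j<N$.
The vectors $u_k:=Jz_k+m_k$ satisfy $u_{k+1}=u_k+(1-\mu_k)(Jz_{k+1}-Jz_k)$. By
\eqref{eq:res} and induction on $k$,
\begin{equation}\label{eq:u}
u_k=(1-\mu_k)Jz_k+\sum_{j=-1}^kw_jJz_j\ \in\ (A+J)z_{k+1},\qquad 0\le k<N .
\end{equation}
The coefficients in \eqref{eq:u} are nonnegative and add up to one. As $\mu_{N-1}=1$, we have
$u_N=u_{N-1}$. So the final correction term is a residual of the output:
\begin{equation}\label{eq:r}
r^n=\sum_{j=-1}^{N-1}w_j\,(Jz_j-Jz_N)\ \in\ Az^n .
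\end{equation}

To define averages, let $\Lambda_k:=\sum_{i=k}^{N-1}\pi_i/\pi_k$ for $0\le k<N$ and
$\Lambda_N:=0$. Then $\Lambda_k=1+(1-\mu_k)\Lambda_{k+1}$, and $\Lambda_k\le1/\mu_k$ because
$(\mu_k)$ increases. Therefore
\[
c_{k+1}:=\Lambda_k-\Lambda_{k+1}=1-\mu_k\Lambda_{k+1}\ge0,
\qquad\text{and}\qquad
\tilde z^n:=\frac1{\Lambda_0}\sum_{k=1}^Nc_kz_k
\]
is a convex combination of iterates. Since $\pi_k\ge1-2k/N$ for $k\le N/2$, we have
\begin{equation}\label{eq:theta}
\Lambda_0\ge\frac N4,\qquad
\theta_n:=\eta\Lambda_0\in\Big[\frac1{4(n+1)},\frac1{n+1}\Big].
\end{equation}

\begin{theorem}\label{thm:strong}
Let $S\ne\emptyset$, and let $\zd=(x^\dagger,p^\dagger)$ be the minimizer of $\B(\cdot,z^0)$
over $S$. Then Algorithm~\ref{alg:new} has the following properties.
\begin{itemize}
\item Every iterate of every sweep satisfies $\B(\zb,z_k)\le\B(\zb,z^0)$ for all $\zb\in S$.
\item For every bounded set $U\subset Z$,
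\[
\Gap_U(\tilde z^n)\le\frac4N\,\sup_{z\in U}\max\big\{\B(z,z^0),\B(z,z^{n-1})\big\}=O(1/N).
\]
\item The whole sequence of iterates converges strongly to $\zd$, that is,
$\max_{0\le k\le N}\|z_k-\zd\|\to0$ as $n\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The point $\zd$ exists and is unique because $\B(\cdot,z^0)$ is continuous, coercive and
strictly convex. Fix $z\in\Omega$ and put $d_j:=\B(z,z_j)$. We apply \eqref{eq:gapres} to
$u_k-Jz_{k+1}\in Az_{k+1}$, insert \eqref{eq:u}, and use \eqref{eq:three} in each term.
After discarding nonnegative terms we get
\begin{equation}\label{eq:onestep}
G(z_{k+1},z)+\eta\,\B(z_{k+1},z^0)+d_{k+1}\le(1-\mu_k)d_k+\sum_{j=-1}^kw_jd_j .
\end{equation}
This inequality does not require $S\neq\emptyset$. For $z\in S$ we have $G(z_{k+1},z)\ge0$,
and the first assertion follows by induction over all steps.

Now multiply \eqref{eq:onestep} by $c_{k+1}$ and sum over $0\le k<N$. For $0\le j<N$ the
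coefficient of $d_j$ on the right is
\[
(1-\mu_j)(\Lambda_j-\Lambda_{j+1})+w_j\Lambda_j=1-\mu_{j-1}\Lambda_j .
\]
For $j\ge1$ this equals $c_j$, the coefficient of $d_j$ on the left. For $j=0$ it equals
$1-\theta_n$. Moreover, $d_{-1}$ has the coefficient $\theta_n$, and $c_N=1$. By convexity of
$G(\cdot,z)$ and $\B(\cdot,z^0)$ we obtain
\begin{equation}\label{eq:sweep}
\Lambda_0\,G(\tilde z^n,z)+\B(z,z^n)
\le(1-\theta_n)\B(z,z^{n-1})+\theta_n\big(\B(z,z^0)-\B(\tilde z^n,z^0)\big).
\end{equation}
Together with \eqref{eq:theta}, \eqref{eq:size} and the boundedness of the iterates, this
proves the second assertion.

By the second assertion, \eqref{eq:gapres} and weak lower semicontinuity, all weak cluster
points of the bounded sequence $(\tilde z^n)$ lie in $S$. Since $\B(\cdot,z^0)$ is weakly
lower semicontinuous, $\liminf_n\B(\tilde z^n,z^0)\ge\B(\zd,z^0)$. We finish by the usual
argument for Halpern iterations (cf.\ \cite{Xu}). Given $\epsilon>0$, inequality
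\eqref{eq:sweep} with $z=\zd$ shows that
\[
\B(\zd,z^n)-\epsilon\le(1-\theta_n)\big(\B(\zd,z^{n-1})-\epsilon\big)
\]
for all large $n$. As $\sum_n\theta_n=\infty$, we conclude that $\B(\zd,z^n)\to0$. Within a
sweep, \eqref{eq:onestep} with $z=\zd$ gives
$d_{k+1}\le\max_{0\le j\le k}d_j+\eta\,d_{-1}$. Because $N\eta\le2/(n+1)$,
\[
\max_{0\le k\le N}\B(\zd,z_k)\le\B(\zd,z^{n-1})+\frac{2}{n+1}\B(\zd,z^0)\longrightarrow0 .
\]
The third assertion now follows from \eqref{eq:CZ}.
\end{proof}

We turn to the residual. The weights in \eqref{eq:r} add up to one, so the iterates that
carry most of the weight must be very close to $z_N$. We prove this by comparing them with
the solutions $\zeta_j$ of increasingly regularized problems,
\[
\zeta_j:=(A+\mu_jJ)^{-1}q_j,\qquad q_j:=\sum_{i=-1}^jw_iJz_i,\qquad 0\le j<N .
\]
These points occur only in the analysis. Neither of the next two lemmas requires a saddle
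point.

\begin{lemma}\label{lem:freeze}
Let $\delta:=\big(8\e\,\B(\zeta_0,z_0)/C_Z\big)^{1/2}$. Then
$\|z_j-z_N\|\le\delta\,\e^{-s_j/2}$ for $0\le j<N$.
\end{lemma}

\begin{proof}
For $0\le j\le k<N$ we can rewrite \eqref{eq:u} as
\[
q_j+(1-\mu_k)(Jz_k-Jz_{k+1})+\sum_{i=j+1}^kw_i(Jz_i-Jz_{k+1})\in(A+\mu_jJ)z_{k+1}.
\]
Since $\mu_j+(1-\mu_k)+\sum_{i=j+1}^kw_i=1$, Lemma~\ref{lem:basic} yields
\[
\B(\zeta_j,z_{k+1})\le(1-\mu_k)\B(\zeta_j,z_k)+\sum_{i=j+1}^kw_i\B(\zeta_j,z_i).
\]
The case $k=j$ and an induction on $k$ give, respectively,
\begin{equation}\label{eq:contr}
\B(\zeta_j,z_{j+1})\le(1-\mu_j)\B(\zeta_j,z_j),\qquad
\B(\zeta_j,z_N)\le\B(\zeta_j,z_j).
\end{equation}
For $j\le N-2$ the definition of $\zeta_{j+1}$ says that
$q_j+w_{j+1}(Jz_{j+1}-J\zeta_{j+1})\in(A+\mu_jJ)\zeta_{j+1}$. We apply
Lemma~\ref{lem:basic} again, this time keeping only the second term on its left hand side.
Division by $w_{j+1}$ gives
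\[
\B(\zeta_{j+1},z_{j+1})\le\B(\zeta_j,z_{j+1}).
\]
With \eqref{eq:contr} it follows that
$\B(\zeta_j,z_N)\le\B(\zeta_j,z_j)\le\pi_j\B(\zeta_0,z_0)$. By \eqref{eq:CZ}, both $z_j$ and
$z_N$ are within distance $(2\pi_j\B(\zeta_0,z_0)/C_Z)^{1/2}$ of $\zeta_j$. It remains to
insert $\pi_j=\e^{1-s_j}$.
\end{proof}

\begin{lemma}\label{lem:weights}
Every nonincreasing function $F:[0,\infty)\to[0,\infty)$ satisfies
\[
\sum_{j=0}^{N-1}w_jF(s_j)\le\frac4N\int_0^\infty sF(s)\,ds .
\]
\end{lemma}

\begin{proof}
Put $F_j:=F(s_j)$ for $0\le j<N$, $F_N:=0$ and $s_{-1}:=0$. Summation by parts and
\eqref{eq:mu} give
\[
\sum_{j=0}^{N-1}w_jF_j=\sum_{j=0}^{N-1}(\mu_j-\eta)(F_j-F_{j+1})
\le\frac2N\sum_{j=0}^{N-1}s_j^2(F_j-F_{j+1})
=\frac2N\sum_{j=0}^{N-1}(s_j^2-s_{j-1}^2)F_j ,
\]
and $(s_j^2-s_{j-1}^2)F_j\le\int_{s_{j-1}}^{s_j}2sF(s)\,ds$.
\end{proof}

The smoothness of the spaces enters our estimates through the nondecreasing function
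\[
I(t):=\int_0^\infty s\,\omega\big(t\e^{-s/2}\big)\,ds
=4\int_0^t\omega(u)\log\frac tu\ \frac{du}{u}.
\]
If \eqref{H} holds, then by \eqref{eq:CZ} the function $I$ is finite, and both $I(t)$ and
$\omega(t)$ tend to $0$ as $t\to0$.

\begin{theorem}\label{thm:rate}
Assume \eqref{H} and put $K:=2+4I\big(5/\sqrt{C_Z}\big)$. Then the residuals $r^n\in Az^n$
of Algorithm~\ref{alg:new} have the following properties.
\begin{itemize}
\item For every $\zb\in\Omega$ and every $n\ge1$,
\begin{equation}\label{eq:rate}
\|r^n\|\le K\left(\frac{2\|\zb\|+\|z^0\|}{N}+2\sqrt{\frac{\Gap(\zb)}{N}}\,\right).
\end{equation}
In particular $\|r^n\|\le K\,(2\|\zb\|+\|z^0\|)/N$ for every saddle point $\zb$.
\item If $S\ne\emptyset$, then $\|r^n\|=o(1/N)$, and $\Gap_U(z^n)\le o(1/N)$ for every
bounded set $U$. If moreover $g$ is continuous at $Tx^\dagger$, then
\[
0\le f(x^n)+g(Tx^n)-f(x^\dagger)-g(Tx^\dagger)=o(1/N).
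\]
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $R>0$ bounds $\|z_j\|$ for $-1\le j\le N$. In \eqref{eq:r} the term $j=-1$ has
norm at most $2R\eta\le4R/(N(n+1))$. We estimate the other terms by \eqref{eq:mod} and
Lemmas~\ref{lem:freeze} and~\ref{lem:weights}. This gives
\begin{equation}\label{eq:master}
\|r^n\|\le\frac{4R}{N}\Big(\frac1{n+1}+I\big(\delta/R\big)\Big).
\end{equation}

We may assume that $\epsilon:=\Gap(\zb)$ is finite. Then $G(z,\zb)\ge-\epsilon$ for all
$z\in\Omega$. Fewer than $2N$ steps are made up to the end of sweep $n$, so
\eqref{eq:onestep} and induction show that all iterates so far satisfy
\[
\B(\zb,z_j)\le\Delta:=\B(\zb,z^0)+2N\epsilon .
\]
By \eqref{eq:size},
\begin{equation}\label{eq:R}
\|z_j\|\le\|\zb\|+\sqrt{2\Delta}\le R:=2\|\zb\|+\|z^0\|+2\sqrt{N\epsilon}.
\end{equation}
If $R=0$, then $r^n=0$, so let $R>0$. The vector
$a:=\eta(Jz^0-J\zeta_0)+w_0(Jz_0-J\zeta_0)$ lies in $A\zeta_0$. Hence \eqref{eq:gapres} and
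\eqref{eq:three} give
\[
-\epsilon\le\ip{a}{\zeta_0-\zb}\le\eta\,\B(\zb,z^0)+w_0\B(\zb,z_0)-w_0\B(\zeta_0,z_0).
\]
Since $w_0=n\eta\ge1/(2N)$, we find
\begin{equation}\label{eq:E}
\B(\zeta_0,z_0)\le\B(\zb,z^{n-1})+\frac1n\B(\zb,z^0)+2N\epsilon\le2\Delta\le R^2 .
\end{equation}
Thus $\delta/R\le\sqrt{8\e/C_Z}\le5/\sqrt{C_Z}$, and \eqref{eq:master} implies
\eqref{eq:rate}.

If $S\neq\emptyset$, take $\zb=\zd$. Then $\epsilon=0$, and $R$ does not depend on $n$. The
first inequality in \eqref{eq:E} and Theorem~\ref{thm:strong} show that $\delta\to0$. So
$N\|r^n\|\to0$ by \eqref{eq:master}. From \eqref{eq:gapres} we get
$\Gap_U(z^n)\le\|r^n\|\sup_{z\in U}\|z^n-z\|=o(1/N)$.
Finally, let $g$ be continuous at $Tx^\dagger$. Then $\partial g$ is nonempty and uniformly
bounded near this point, and $Tx^n\to Tx^\dagger$. So for large $n$ we can pick a bounded
sequence $\hat p^n\in\partial g(Tx^n)$. By the Fenchel-Young inequality the objective error
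is at most $G\big(z^n,(x^\dagger,\hat p^n)\big)\le o(1/N)$.
\end{proof}

\begin{remark}
The algorithm returns $r^n$ itself, so its size can serve as a stopping criterion. By
Lemma~\ref{lem:norm}, the norm of $(\xi,\upsilon)\in Z^*$ is equivalent to
$(\tau\|\xi\|^2+\sigma\|\upsilon\|^2)^{1/2}$. The equivalence constants and $K$ are bounded
in terms of $C_X$, $C_{Y^*}$, $\omega_X$, $\omega_{Y^*}$ and $\sigma\tau\|T\|^2$ alone. The
rates refer to the outputs of the sweeps; we claim no residual rate for the intermediate
iterates. We do not know whether \eqref{H} can be omitted.
\end{remark}

In the last theorem nothing is assumed about solvability. Let $v$ be the element of least
norm in the closed convex set $\overline{\ran A}$, and put $\nu:=\|v\|$ and
$\zi:=-J^{-1}v$. As $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $Z^*$, the
optimality condition for $v$ reads
\begin{equation}\label{eq:cert}
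\ip{a}{\zi}\le-\nu^2=-\|\zi\|^2\qquad\text{for all }a\in\ran A .
\end{equation}
Thus $\zi$ certifies that no point has a residual of norm less than $\nu$.

\begin{theorem}\label{thm:infeasible}
Assume \eqref{H} and put $\kappa:=2\int_0^1\e^{-t/(1-t)}\,dt$. Then the following holds.
\begin{itemize}
\item For Algorithm~\ref{alg:new} we have $r^n\to v$ and $z^n/N\to\kappa\zi$ strongly.
For Algorithm~\ref{alg:old} we have $(x_k,p_k)/k\to\zi$ strongly.
\item If $S=\emptyset$, then $\|z^n\|\to\infty$.
\item If $\mathbf{(P)}$ and $\mathbf{(D)}$ have the same finite optimal value $V$, attained
or not, then $\|r^n\|=o(N^{-1/2})$, $\|z^n\|=o(N^{1/2})$ and $L(x^n,p^n)\to V$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a growth bound for the resolvent.}
We claim that for each $\epsilon>0$ there is $M_\epsilon\ge\|z^0\|$ such that
\begin{equation}\label{eq:growth}
u\in(A+J)z\quad\Longrightarrow\quad
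\|z\|\le\max\big\{M_\epsilon,\ \|u\|+\nu+2\epsilon\big\}.
\end{equation}
Choose $\zb$ and $\bar a\in A\zb$ with $\|\bar a\|\le\nu+\epsilon$, and let $\|z\|>\|\zb\|$.
Monotonicity gives
\[
\ip{Jz}{z-\zb}\le(\|u\|+\nu+\epsilon)\,\|z-\zb\|.
\]
The unit vectors $y:=z/\|z\|$ and $y':=(z-\zb)/\|z-\zb\|$ satisfy
$\|y-y'\|\le2\|\zb\|/\|z\|$ and $\ip{Jy'-Jy}{z}\le0$. Therefore
\[
\|z-\zb\|-\ip{Jy}{z-\zb}=\ip{Jy'-Jy}{z-\zb}\le\|\zb\|\,\omega\big(2\|\zb\|/\|z\|\big).
\]
Since $Jz=\|z\|Jy$, the two inequalities combine to
\[
\|z\|\le\|u\|+\nu+\epsilon
+\frac{\|z\|\,\|\zb\|}{\|z-\zb\|}\,\omega\big(2\|\zb\|/\|z\|\big).
\]
The last term tends to $0$ as $\|z\|\to\infty$, which proves \eqref{eq:growth}.

\emph{Step 2: the iterates follow a ray.}
We attach a number $t_k$ to each iterate $z_k$. Let $t_{-1}:=0$. Let $t_0:=0$ in the first
sweep, and in later sweeps let $t_0$ be the last value of the preceding sweep. Define
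\begin{equation}\label{eq:t}
t_{k+1}:=1+(1-\mu_k)t_k+\sum_{j=-1}^kw_jt_j,\qquad 0\le k<N .
\end{equation}
Taking differences gives $t_{k+1}-t_k=\pi_k(1-\eta t_0)$. By induction on $n$ we have
$0\le t_0\le N-2$, hence $0\le\eta t_0\le1/(n+1)$, and
\begin{equation}\label{eq:tbounds}
0\le t_j\le2N-2,\qquad 0\le t_N-t_j\le N\pi_j\qquad(0\le j\le N).
\end{equation}
Moreover $\Lambda_0/N$ is a Riemann sum converging to $\kappa/2$. So sweep $n$ increases $t$
by $(\kappa/2+o(1))2^n$, and consequently $t_N/N\to\kappa$.

By \eqref{eq:cert} we have $\ip{Jz_{k+1}}{\zi}\ge\ip{u_k}{\zi}+\nu^2$. We use this and
\eqref{eq:growth}, and compare \eqref{eq:u} with \eqref{eq:t}. Induction over all steps yields
\[
\|z_k\|\le M_\epsilon+(\nu+2\epsilon)t_k,\qquad
\ip{Jz_k}{\zi}\ge\ip{Jz^0}{\zi}+\nu^2t_k .
\]
Inserting both bounds into the definition of $\B$ gives
\begin{equation}\label{eq:ray}
\B(t_k\zi,z_k)\le\tfrac12\big(M_\epsilon+(\nu+2\epsilon)t_k\big)^2
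-\tfrac12\nu^2t_k^2+\nu\|z^0\|\,t_k .
\end{equation}
Since $t_k\le2N$ and $\epsilon$ is arbitrary, \eqref{eq:CZ} shows that
\[
\rho_n:=\frac1N\max_{-1\le k\le N}\|z_k-t_k\zi\|\longrightarrow0 .
\]
In particular $z^n/N\to\kappa\zi$. For Algorithm~\ref{alg:old} we have $u_k=Jz_k$. The same
induction then gives \eqref{eq:ray} with $t_k=k$, and so $(x_k,p_k)/k\to\zi$.

\emph{Step 3: convergence of the residuals.}
By Step 2 there is $R_0>0$, independent of $n$, such that all $z_k$ and $t_k\zi$ of sweep $n$
have norm at most $R_0N$. Fix any $\bar a\in A\zb$. Monotonicity and \eqref{eq:CZ} give
\[
\mu_0C_Z\|\zeta_0-\zb\|^2\le\mu_0\ip{J\zeta_0-J\zb}{\zeta_0-\zb}
\le\ip{q_0-\mu_0J\zb-\bar a}{\zeta_0-\zb}.
\]
As $\|q_0\|\le\mu_0R_0N$ and $\mu_0\ge1/N$, we get $\|\zeta_0\|=O(N)$. By \eqref{eq:size},
the number $\delta$ of Lemma~\ref{lem:freeze} is therefore at most $\delta_0R_0N$ with
$\delta_0$ independent of $n$.

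Put $h_j:=Jz_j-J(t_j\zi)=Jz_j+t_jv$. From \eqref{eq:t} with $k=N-1$ we have
$\sum_{j=-1}^{N-1}w_j(t_j-t_N)=-1$. Hence \eqref{eq:r} becomes
\[
r^n-v=\sum_{j=-1}^{N-1}w_j(h_j-h_N).
\]
We bound the differences in two ways. First, \eqref{eq:mod} gives $\|h_j\|\le N\gamma_n$ for
$-1\le j\le N$, where $\gamma_n:=R_0\,\omega(\rho_n/R_0)\to0$. Second,
Lemma~\ref{lem:freeze} and \eqref{eq:tbounds} give, for $0\le j<N$,
\[
\|h_j-h_N\|\le N\,F(s_j),\qquad
F(s):=R_0\,\omega\big(\delta_0\e^{-s/2}\big)+\nu\,\e^{1-s}.
\]
Using $N\eta\le1$ and Lemma~\ref{lem:weights}, we arrive at
\[
\|r^n-v\|\le2\gamma_n+4\int_0^\infty s\,\min\{2\gamma_n,F(s)\}\,ds .
\]
By \eqref{H} the function $sF(s)$ is integrable. So the right hand side tends to $0$ by
dominated convergence, and the first assertion is proved.

\emph{Step 4: the remaining assertions.}
Suppose that $(z^n)$ has a bounded subsequence. Then $\zi=0$, so $r^n\to0$. By
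\eqref{eq:gapres} every weak cluster point of this subsequence lies in $S$. This proves the
second assertion.

Under the hypothesis of the third, for each $\epsilon>0$ there is $\zb=(\bar x,\bar p)$ with
$\Gap(\zb)\le\epsilon$. The two rates thus follow from \eqref{eq:rate} and \eqref{eq:R}. They
imply $\|r^n\|(1+\|z^n\|)\to0$. Now \eqref{eq:gapres}, applied with $z'=z^n$ and with
$z=(\bar x,p^n)$ and $z=(x^n,\bar p)$, gives
\[
V-\epsilon-o(1)\le L(x^n,\bar p)-o(1)\le L(x^n,p^n)\le L(\bar x,p^n)+o(1)\le V+\epsilon+o(1).
\qedhere
\]
\end{proof}

\section{Duality mappings and examples}\label{sec:examples}

\paragraph*{Duality mappings}
If $W$ is $r$-smooth for some $r\in(1,2]$, then $\omega_W(t)\le Ht^{r-1}$ with a constant $H$
(see \cite{XR} and \cite[Chapter~2]{SKHK}). So \eqref{H} holds whenever $X$ and $Y^*$ are
smooth of some power type. For $1<r\le2$ this includes $L^r$, the weighted spaces $l^r$ and
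the Sobolev spaces $H^{s,r}$ used in \cite{HH}, all of which are $2$-convex. If
$\omega(t)\le Ht^\alpha$, then $I(t)\le4Ht^\alpha/\alpha^2$. Thus the H\"older exponent
affects the constant in Theorem~\ref{thm:rate}, but neither the rate nor the parameters
\eqref{eq:par}.

\paragraph*{Ill-posed equations}
The different cases of Section~\ref{sec:main} occur naturally in inverse problems.

\begin{example}
Assume \eqref{H}. Let $f$ have bounded sublevel sets, and let $g$ be the indicator function of
$\{y\}$. Then $\mathbf{(P)}$ asks for an $f$-minimal solution of $Tx=y$, and the second
component of $r^n$ is $y-Tx^n$.

A saddle point exists exactly when some solution $\bar x$ satisfies the source condition
$\partial f(\bar x)\cap\ran T^*\ne\emptyset$. In this case $x^n$ converges strongly to an
$f$-minimal solution, and $\|Tx^n-y\|=o(1/N)$.

Suppose next only that $y\in T(\dom f)$. The function $\varphi(w):=\inf\{f(x):Tx=w\}$ is
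proper, convex and lower semicontinuous, because the sublevel sets of $f$ are weakly compact.
Its conjugate is $f^*\circ T^*$. So $\varphi(y)=\varphi^{**}(y)$ says that $\mathbf{(P)}$ and
$\mathbf{(D)}$ have the same value. Theorem~\ref{thm:infeasible} gives
$\|Tx^n-y\|=o(N^{-1/2})$ and $f(x^n)=L(x^n,p^n)-\ip{Tx^n-y}{p^n}\to\varphi(y)$.

Finally, if $y$ is not in the closure of $T(\dom f)$, then $v\ne0$, and $z^n/(\kappa N)$
converges to the certificate \eqref{eq:cert}.
\end{example}

\paragraph*{A worst-case problem}
The order $1/N$ in Theorem~\ref{thm:rate} cannot be improved uniformly. In Hilbert spaces this
goes back to Nemirovsky \cite{Nem}. We transfer the classical chain example to Lebesgue spaces.

\begin{proposition}\label{prop:lower}
Let $X=L^r(0,1)$ and $Y=L^q(0,1)$ with $1<r\le2\le q<\infty$. There is a constant $C_{r,q}$
such that for every $M\in\mathbb N$ there is a problem $\mathbf{(P)}$ with $\|T\|\le C_{r,q}$
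and a saddle point $(\bar x,0)$, $\bar x\ne0$, with the following property. Let $(x,p)$ be
obtained from $0$ by linear combinations, duality mappings and their inverses, the resolvents
of Algorithm~\ref{alg:old} with arbitrary step sizes, applications of $T^*$, and at most $M$
applications of $T$. Then every $(\xi,\upsilon)\in A(x,p)$ satisfies
\[
\|\upsilon\|_Y\ge\frac{\|\bar x\|_X}{M+2}.
\]
\end{proposition}

\begin{proof}
Let $\chi_1,\chi_2,\dots$ be the Rademacher functions. Put $\hat x_i:=\int_0^1x\chi_i$ for
$i\ge1$, $\hat x_0:=0$, and
\[
Tx:=\sum_{i=1}^{M+2}(\hat x_i-\hat x_{i-1})\chi_i .
\]
Khintchine's inequality in $L^q$ and in $(L^r)^*$ bounds $\|T\|$ independently of $M$. Let
$f=0$, and let $g$ be the indicator function of $\{\chi_1\}$. Then
$A(x,p)=\{(T^*p,\chi_1-Tx)\}$. The point $(\bar x,0)$ with
$\bar x:=\chi_1+\dots+\chi_{M+2}$ is a saddle point, and $\|\bar x\|_{L^r}\le\sqrt{M+2}$.

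For $k\ge1$ let $V_k$ be the space of functions that are constant on the dyadic intervals of
length $2^{-k}$. For $x\in V_k$ we have $\hat x_i=0$ whenever $i>k$. Hence
$TV_k\subset V_{k+1}$ and $T^*V_k\subset V_k$. The duality mappings and their inverses act
pointwise up to a scalar factor, so they preserve $V_k$. So do the resolvents, which are
$J_X^{-1}$ and $J_{Y^*}^{-1}(\,\cdot-\sigma\chi_1)$. It follows that $x\in V_{M+1}$, and
$\hat x_{M+2}=0$. The $M+2$ Rademacher coefficients of $\upsilon=\chi_1-Tx$ therefore add up
to $1$, and
\[
\|\upsilon\|_{L^q}\ge\|\upsilon\|_{L^2}\ge\frac1{\sqrt{M+2}}\ge\frac{\|\bar x\|_{L^r}}{M+2}.
\qedhere
\]
\end{proof}

Algorithm~\ref{alg:new} with $z^0=0$ uses only the operations allowed here, and its step sizes
can be fixed in terms of $r$ and $q$. By Theorem~\ref{thm:rate} it attains this lower bound up
to a factor depending only on $r$ and $q$.

\end{document}
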